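# Testable Sets Whose EX Inference Requires a High Oracle

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cherniavsky and Smith proved that some testable set of recursive functions cannot be inferred in the limit (EX inferred). We determine how large this gap can be. One fixed set of recursive functions, tested by running a program on the single input 0, is EX inferable with an oracle exactly when that oracle is high, that is, exactly when it suffices to infer all recursive functions. The lower bound survives finitely many anomalies, vacillation among finitely many programs, finite teams, and any fixed positive probability of success. More generally, the oracles that infer a testable set of recursive functions can be made exactly those whose jump computes a given set $X$ if and only if $X$ is recursive in the jump of the halting problem. Within that range, the oracles needed for inference and for testing with enumerated test sets can be prescribed independently.**

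***Index Terms*—High degrees, inductive inference, oracles, probabilistic inference, program testing, recursion theory.**

## I. Introduction

Testing and inductive inference both use finite data to single out a function. A tester starts from a program and must find the data, while an inference machine starts from the data and must find a program. The analogy appears in the work of Budd and Angluin [4] and Weyuker [16]. Cherniavsky and Smith [6] found its limits. Every testable recursively enumerable (r.e.) set of functions is inferable, but for arbitrary sets neither property implies the other. In particular, their Theorem 5 gives a set that is tested by the single input 0 and that no machine infers.

Oracles measure how badly inference fails. Adleman and Blum [1] proved that the set of all recursive functions is inferable with an oracle $A$ if and only if $A$ is high. Fortnow *et al.* [7] and Kummer and Stephan [11] developed this line of work, including its extensions to anomalies and teams.

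These results give a testable set that defeats any one nonhigh oracle. For the $e$th machine with that oracle, choose a recursive function with value $e$ at 0 on which the machine fails. The same device handles countably many oracles. It goes no further, since it spends one function on each machine and there are uncountably many nonhigh oracles. Arguments that use a dense set of functions are also unavailable, because every member of a testable set is isolated from the others.

Our main result is that a single set, again tested by the input 0, nevertheless defeats every nonhigh oracle (Theorems 1 and 8). This strengthens both Theorem 5 of [6] and the lower bound of [1]. To our knowledge, no testable set with this property was known. The set resists even probabilistic machines that need only succeed with some fixed positive probability and may vacillate among finitely many programs with finitely many errors.

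We also determine which conditions of the form "$X$ is recursive in the jump of $A$" describe the oracles that infer a testable set (Theorem 11). The incomparability of testing and inference is then extended to an independence theorem (Theorem 12). Finally, we show that filling in at most one value of each function in an r.e. testable set can already make a high oracle necessary (Theorem 13).

## II. Notation

The natural numbers are denoted by $N$. Fix an acceptable programming system $\varphi_0,\varphi_1,\ldots$ with a step counting measure, and let $W_i$ be the domain of $\varphi_i$. Recursive functions are total unless called partial. The restriction of a function or sequence $f$ to $\{0,\ldots,m-1\}$ is written $f[m]$. Such a restriction $\sigma$ is an *initial segment*, and $|\sigma|$ is its length.

We write $\varphi_e=^*f$ if $\varphi_e(y)$ converges to $f(y)$ for all but finitely many $y$. The number of $y$ at which $\varphi_e(y)$ converges to a value other than $f(y)$ is denoted by $\mathrm{err}(e,f)$.

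The halting set is $K$, the jump of $A$ is $A'$, and $\le_T$ is Turing reducibility. An oracle $A$ is *high* if $K'\le_T A'$. We do not require $A\le_T K$. An oracle $C$ *bounds* a function $g$ if some total $C$-recursive function $h$ satisfies $h(x)\ge g(x)$ for all $x$.

Three standard facts will be used [15].

1. A total function is recursive in $A'$ if and only if it is the pointwise limit of a uniformly $A$-recursive sequence of total functions (the limit lemma).
2. From an index of an $A$-r.e. set that is finite, $A'$ can compute a complete list of its members.
3. The set $FIN=\{i\mid W_i\text{ is finite}\}$ is r.e. in $K$ and Turing equivalent to $K'$.

Enumerate the sets $W_i$ uniformly, at most one element per step. Say that $i$ *ticks* at time $t$ if $t=0$ or a new element enters $W_i$ at step $t$. This relation is recursive. Let $d(i)$ be the last tick of $i$, with $d(i)=\infty$ if $i\notin FIN$. The restriction of $d$ to $FIN$ is partial recursive in $K$. For a tuple $\bar\imath=(i_1,\ldots,i_n)$, let $\#\bar\imath$ be the number of $j$ with $i_j\in FIN$.

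## III. Notions of Inference and Testability

An *inference machine with oracle $A$* is a total $A$-recursive map $M$ from initial segments to programs. Following Gold [9], $M$ *infers* $f$ if the sequence $M(f[0]),M(f[1]),\ldots$ is eventually constant and its final value is a program for $f$. A set is *inferable with $A$* if one such machine infers all its members. This is the criterion EX.

Our main lower bound holds for a more generous criterion. A *probabilistic* machine with oracle $A$ is a total $A$-recursive map $M(\sigma,\tau)$, where $\tau$ is a binary string of length $|\sigma|$. Its *run* on $f$ with an infinite sequence $\rho$ of fair coin tosses is the sequence of conjectures $M(f[m],\rho[m])$, $m\in N$. A machine that reads data, tosses coins and prints at its own pace can be put in this form without losing any success: take the last conjecture printed within $|\sigma|$ steps, or 0 if there is none.

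A run on $f$ *succeeds weakly* if it contains only finitely many different programs and all but finitely many of its terms $e$ satisfy $\varphi_e=^*f$. This is vacillatory inference with finitely many anomalies [5]. A set $S$ is *weakly inferable with $A$ with probability $p$* if one probabilistic machine with oracle $A$ succeeds weakly on each $f\in S$ with probability at least $p$.

A *team* of $n$ machines succeeds on $S$ if, for each $f\in S$, at least one of the machines succeeds on $f$ [14]. Choosing a member at random turns such a team into a machine with success probability at least $1/n$. Hence lower bounds for probabilistic machines apply to teams.

Testability is defined as in [6]. A set $S$ is *testable with $A$* if an $A$-recursive procedure, given $i$, enumerates a set $T(i)$ of ordered pairs with the following property. Whenever $\varphi_i\in S$, the set $T(i)$ is a finite function, and for all $f\in S$,
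$$\varphi_i=f\iff T(i)\subseteq f.$$
The procedure need not announce that its enumeration is complete.

Call $S$ *one-point testable* if its members are all defined at 0 and take distinct values there. Such a set is testable without an oracle by $T(i)=\{(0,\varphi_i(0))\}$. This is the semicanonical testing agent used in Theorem 5 of [6].

## IV. The Cost of Inferring a Testable Set

The main theorem has a function $g$ as a parameter. Different choices of $g$ give the applications that follow it.

**Theorem 1:** For every function $g:N\to N$ there is a one-point testable set $S_g$ of recursive functions such that, for every oracle $A$, the following are equivalent.

1) $S_g$ is inferable with $A$.
2) For some $p>0$, $S_g$ is weakly inferable with $A$ with probability $p$.
3) $A$ is high or $A'$ bounds $g$.

The proof needs a construction and six lemmas. We build functions for which an upper bound on a correct program reveals, with the help of $K$, information about $FIN$. A successful machine supplies such a bound in the limit.

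The difficulty is that the functions are not uniformly recursive. We can feed the machine only approximations to them, and on a wrong approximation it may do anything. We therefore build the functions in blocks, so that at every moment all but a few approximations in a block are correct. The average behavior of the machine over the block can then be estimated by $A'$.

The choice of programs to diagonalize against is a cancellation argument of the kind used by Blum [3]. The usefulness of upper bounds on programs in inference goes back to Freivalds and Wiehagen [8].

A *block* is a tuple $\beta=(q,i_1,\ldots,i_n)$ with $q,n\ge1$. Put $\#\beta=\#(i_1,\ldots,i_n)$. The block has $q$ *columns* $k<q$, each of which will define a function $f_{\beta,k}$. Fix an effective one-one coding $\langle\beta,k\rangle$ of these pairs onto the even numbers.

The positive integers are divided into $n$ *tracks*. For $1\le j\le n$, track $j$ consists of the arguments $nx+j$ with $x\in N$. The procedure below is run separately for each track $j$ of each block $\beta$. It keeps a *weight* for each pair $(e,k)$ with $e\in N$ and $k<q$. The initial weight of $(e,k)$ is $e$. The stages are $t=1,2,\ldots$.

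> *Begin stage $t$.* Let $u$ be the last tick of $i_j$ strictly before $t$. Call $(e,k)$ *exposed* if $e<t$ and there is an $x$ with $u\le x<t$ such that $\varphi_e(nx+j)$ converges to 0 within $t$ steps.
>
> If $i_j$ does not tick at $t$, or no pair is exposed, do nothing. Otherwise choose an exposed pair $(e,k)$ of least weight, breaking ties lexicographically, and take its least witness $x$. *Attack* this pair: mark the argument $nx+j$ in column $k$, and add 1 to the weight of $(e,k)$.
>
> *End stage $t$.*

Define
$$f_{\beta,k}(y)=\begin{cases}\langle\beta,k\rangle,&\text{if }y=0;\\ 1,&\text{if }y\text{ is ever marked in column }k\text{ of }\beta;\\ 0,&\text{otherwise.}\end{cases}$$
Any set of these functions is one-point testable. The procedure has the following property.

> $(*)$ The argument $nx+j$ can be marked only at the stage that is the first tick of $i_j$ greater than $x$.

**Lemma 2:** There is a recursive function $\mathrm{prog}(\beta,k,\delta_1,\ldots,\delta_n)$, with each $\delta_j\in N\cup\{\infty\}$, whose value is a program for $f_{\beta,k}$ whenever $\delta_j=d(i_j)$ for all $j$. In particular, each $f_{\beta,k}$ is recursive.

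*Proof:* The program returns $\langle\beta,k\rangle$ on input 0. On input $nx+j$ it returns 0 if $x\ge\delta_j$. Otherwise it waits for the first tick of $i_j$ greater than $x$ and runs the construction through that stage. It returns 1 if its input has been marked in column $k$, and 0 if not. When $\delta_j=d(i_j)$, every awaited tick exists, and the answers are correct by $(*)$. □

Let $\sigma^t_{\beta,k}$ be the initial segment with domain $\{0,\ldots,nt\}$ that is defined like $f_{\beta,k}$, but using only the marks made through stage $t$. It is computable from $\beta$, $k$ and $t$.

**Lemma 3:** Let $\beta=(q,i_1,\ldots,i_n)$.

a) For every $t$, $\sigma^t_{\beta,k}\subseteq f_{\beta,k}$ for all but at most $n$ columns $k$.

b) For every $m$ and $k$, $f_{\beta,k}[m]\subseteq\sigma^t_{\beta,k}$ for all sufficiently large $t$.

*Proof:* Suppose $\sigma^t_{\beta,k}\not\subseteq f_{\beta,k}$. Then some $nx+j$ with $x<t$ is marked in column $k$ at a stage $v>t$. By $(*)$, $v$ is the first tick of $i_j$ greater than $x$, and hence the first greater than $t$. At that stage track $j$ receives only one mark, in one column. Each of the $n$ tracks therefore accounts for at most one such $k$, which proves a). Part b) holds because only finitely many marks are ever made below $m$. □

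Say that a number $b$ *covers* $f$ if $e+\mathrm{err}(e,f)\le b$ for some $e$ with $\varphi_e=^*f$.

**Lemma 4:** There is a total $K$-recursive function $c(\beta,b)$, nondecreasing in $b$, such that $c(\beta,b)\le\#\beta$. Equality holds whenever $b$ covers $f_{\beta,k}$ for some column $k$.

*Proof:* Fix a track $j$. Call a tick $u$ of $i_j$ *$b$-active* if there is a stage $t$, whose last preceding tick is $u$, at which some pair of weight at most $b$ is exposed. Weights are read at the start of the stage. The set of $b$-active ticks is r.e., uniformly in $\beta$, $j$ and $b$, and it is nondecreasing in $b$.

This set is finite. Suppose that $u$ is $b$-active and is followed by a next tick $v$. No weight changes at the stages strictly between $u$ and $v$, and a pair exposed at one of those stages is still exposed at $v$. Hence a pair of weight at most $b$ is attacked at stage $v$. Only $q(b+1)$ pairs ever have such a weight, and each is attacked at most $b+1$ times before its weight exceeds $b$. So there are at most $q(b+1)^2+1$ ticks that are $b$-active.

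With $K$ we can list these ticks and ask, for each of them, whether a later tick exists. Let $c(\beta,b)$ be the number of tracks $j$ such that $i_j$ has a last tick and that tick is $b$-active. Then $c$ is $K$-recursive, nondecreasing in $b$, and at most $\#\beta$.

Now suppose $\varphi_e=^*f_{\beta,k}$ and $e+\mathrm{err}(e,f_{\beta,k})\le b$, and let $i_j\in FIN$. Each attack on $(e,k)$ on track $j$ produces a new argument $y$ with $\varphi_e(y)=0$ and $f_{\beta,k}(y)=1$. Thus the weight of $(e,k)$ on this track never exceeds $b$.

By $(*)$, $f_{\beta,k}(nx+j)=0$ for all $x\ge d(i_j)$. Since $\varphi_e=^*f_{\beta,k}$, program $e$ converges to 0 on one of these arguments. Hence $(e,k)$ is exposed at all sufficiently large stages, and $d(i_j)$ is $b$-active. Therefore $c(\beta,b)=\#\beta$. □

Next we extract bounds from a machine. Fix a probabilistic machine $M$ with oracle $A$. Let $\mathrm{cost}(e,\sigma)$ be $e$ plus the number of $y<|\sigma|$ at which $\varphi_e(y)$ converges within $|\sigma|$ steps to a value other than $\sigma(y)$. Put
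$$B(f,\rho)=\sup_m\ \mathrm{cost}\bigl(M(f[m],\rho[m]),\,f[m]\bigr),$$
which may be infinite, and
$$F(\beta,b)=\frac1q\sum_{k<q}\Pr_\rho\,[B(f_{\beta,k},\rho)\le b].$$

**Lemma 5:**

a) If the run of $M$ on $f$ with coins $\rho$ succeeds weakly, then $B(f,\rho)$ is finite and covers $f$.

b) There is a real valued function $G$ such that, for every block $\beta=(q,i_1,\ldots,i_n)$ and every $b$,
$$F(\beta,b)-n/q\ \le\ G(\beta,b)\ \le\ F(\beta,b).$$
The relation $G(\beta,b)<r$, for rational $r$, is r.e. in $A$.

c) There is a rational valued $A'$-recursive function $H$ with $|H(\beta,b)-F(\beta,b)|\le n/q$.

*Proof:* For a), let $E$ be the set of programs that occur infinitely often in the run. This set is finite and nonempty, and all but finitely many terms of the run belong to it. Each $e\in E$ satisfies $\varphi_e=^*f$, so $\mathrm{cost}(e,f[m])$ is nondecreasing in $m$ with finite limit $e+\mathrm{err}(e,f)$. Hence $B(f,\rho)$ is finite and is at least $e+\mathrm{err}(e,f)$ for each $e\in E$.

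For b), let $P(\sigma,b)$ be the fraction of binary strings $\tau$ of length $|\sigma|$ such that
$$\mathrm{cost}\bigl(M(\sigma[m],\tau[m]),\sigma[m]\bigr)\le b\quad\text{for all }m\le|\sigma|.$$
This rational number is $A$-computable and does not increase when $\sigma$ is extended. For each $f$, the values $P(f[m],b)$ converge from above to $\Pr_\rho[B(f,\rho)\le b]$. Define
$$G(\beta,b)=\inf_t\ \frac1q\sum_{k<q}P(\sigma^t_{\beta,k},b).$$
Then $G(\beta,b)<r$ is r.e. in $A$.

Fix $t$. By Lemma 3a), the inequality
$$P(\sigma^t_{\beta,k},b)\ge\Pr_\rho[B(f_{\beta,k},\rho)\le b]$$
holds for all but at most $n$ columns. In each remaining column it fails by at most 1. This gives the lower bound on $G$.

By Lemma 3b), for every $m$,
$$G(\beta,b)\le\frac1q\sum_{k<q}P(f_{\beta,k}[m],b).$$
Letting $m$ grow gives the upper bound.

For c), let $H(\beta,b)$ be the least multiple of $1/q$ strictly greater than $G(\beta,b)$. It is computable from $A'$, and it lies between $F(\beta,b)-n/q$ and $F(\beta,b)+1/q$. □

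We now define $S_g$. Replacing $g(x)$ by $\max_{y\le x}g(y)$ does not change which oracles bound $g$, so assume that $g$ is nondecreasing. Call $i$ *admissible* if $d(i)=\infty$ or $d(i)\le g(i)$. Let $S_{g,n}$ consist of all $f_{\beta,k}$ with $\beta=(q,i_1,\ldots,i_n)$, where $q\ge1$, $k<q$, and $i_1,\ldots,i_n$ are admissible. Put
$$S_g=\bigcup_{n\ge1}S_{g,n}.$$

The next lemma adapts the elementary r.e. case of the cardinality theorem (see [2], [10]). The additional difficulty is that its hypothesis concerns admissible tuples only.

**Lemma 6:** Fix $n\ge1$. Suppose that an $A'$-recursive procedure enumerates a set $L(\bar\imath)$ for each $n$-tuple $\bar\imath$. Suppose also that, whenever all entries of $\bar\imath$ are admissible, $L(\bar\imath)$ contains $\#\bar\imath$ and has at most $n$ members. Then $A$ is high or $A'$ bounds $g$.

*Proof:* Assume that neither conclusion holds. We prove the following claim by induction on $r\le n$.

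> For every $(n-r)$-tuple $\bar x$ of admissible numbers and every $\ell$, there is an $r$-tuple $\bar y$ of admissible members of $FIN$, all at least $\ell$, such that $L(\bar x,\bar y)\supseteq\{\#\bar x,\ldots,\#\bar x+r\}$.

For $r=0$ this is part of the hypothesis. Suppose that it holds for some $r<n$. Fix an $(n-r-1)$-tuple $\bar x$ of admissible numbers, and put $a=\#\bar x$. Let $V_\ell$ be the set of all $z$ for which some $r$-tuple $\bar y$ of members of $FIN$, all at least $\ell$, satisfies
$$L(\bar x,z,\bar y)\supseteq\{a,\ldots,a+r\}.\tag{1}$$
Here $\bar y$ is not required to be admissible, so $V_\ell$ is r.e. in $A'$.

Every $z\notin FIN$ is admissible and has $\#(\bar x,z)=a$. By the induction hypothesis, every such $z$ belongs to $V_\ell$. If $V_\ell\cap FIN$ were finite, the complement of $FIN$ would be r.e. in $A'$, and $A$ would be high. Hence $V_\ell$ contains some $z\ge\ell$ from $FIN$.

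Consequently, given $\ell$, an $A'$-recursive search finds a tuple $(z,\bar y)$ satisfying (1) whose entries are all in $FIN$ and at least $\ell$. Let $h(\ell)$ be the largest value of $d$ on these entries. Then $h$ is total and $A'$-recursive.

Since $A'$ does not bound $g$, we have $h(\ell)<g(\ell)$ for infinitely many $\ell$. For such an $\ell$, each entry $w$ of the tuple found satisfies
$$d(w)\le h(\ell)<g(\ell)\le g(w),$$
and is therefore admissible. So $L(\bar x,z,\bar y)$ also contains $\#(\bar x,z,\bar y)=a+r+1$. As these $\ell$ are arbitrarily large, the claim holds for $r+1$.

For $r=n$ the claim gives a tuple of admissible numbers whose set $L$ has at least $n+1$ members, a contradiction. □

The last lemma turns a success probability above $1/(n+1)$ into a list of at most $n$ candidates. The count is in the spirit of Pitt's simulation of probabilistic machines by teams [13].

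**Lemma 7:** If $S_{g,n}$ is weakly inferable with $A$ with probability $p>1/(n+1)$, then $A$ is high or $A'$ bounds $g$.

*Proof:* Let $M$ be the machine, and take $B$, $F$ and $H$ as above. Decreasing $p$ slightly, assume that it is rational. Fix $q$ so large that $\varepsilon=n/q$ satisfies
$$p-5\varepsilon\ge\frac1{n+1}.$$
Set $F(\beta,-1)=H(\beta,-1)=0$.

Given $\bar\imath=(i_1,\ldots,i_n)$, let $\beta=(q,i_1,\ldots,i_n)$. Enumerate $r$ into $L(\bar\imath)$ upon finding natural numbers $a\le b$ such that
$$c(\beta,a)=c(\beta,b)=r\quad\text{and}\quad H(\beta,b)-H(\beta,a-1)>p-3\varepsilon.\tag{2}$$
This procedure is $A'$-recursive. To analyze it, choose $k<q$ uniformly at random, independently of $\rho$, and write $B$ for the random variable $B(f_{\beta,k},\rho)$.

If (2) holds, then by Lemma 5c),
$$\Pr[a\le B\le b]=F(\beta,b)-F(\beta,a-1)>p-5\varepsilon\ge\frac1{n+1}.$$
Since $c$ is nondecreasing, it has the value $r$ throughout $[a,b]$. Intervals witnessing different values of $r$ are therefore disjoint. It follows that $L(\bar\imath)$ has at most $n$ members.

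Now suppose that all entries of $\bar\imath$ are admissible. Then every $f_{\beta,k}$ is in $S_{g,n}$. By Lemmas 5a) and 4, with probability at least $p$ the value $B$ is finite and $c(\beta,B)=\#\beta$.

Let $a$ be least with $c(\beta,a)=\#\beta$. Then $\Pr[a\le B<\infty]\ge p$, so some $b\ge a$ satisfies
$$F(\beta,b)-F(\beta,a-1)>p-\varepsilon.$$
By Lemma 4, $c(\beta,b)=\#\beta$. By Lemma 5c), condition (2) holds with $r=\#\beta$. Thus $\#\bar\imath\in L(\bar\imath)$, and Lemma 6 applies. □

*Proof (of Theorem 1):* The set $S_g$ is one-point testable, and its members are recursive by Lemma 2. Condition 1) implies 2) with $p=1$. Given 2), choose $n\ge1$ with $p>1/(n+1)$. Lemma 7, applied to $S_{g,n}\subseteq S_g$, yields 3).

Assume 3). We first find a total $A'$-recursive function $D:N\to N\cup\{\infty\}$ that agrees with $d$ on admissible numbers. If $A$ is high, take $D=d$. Otherwise let $h\ge g$ be $A'$-recursive. Put $D(i)=\infty$ if $i$ ticks after time $h(i)$, and let $D(i)$ be the last tick of $i$ if it does not. This function has the required properties.

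By the limit lemma, $D=\lim_m D_m$ for a uniformly $A$-recursive sequence $D_m$. Given a segment $\sigma$ with $\sigma(0)=\langle\beta,k\rangle$, where $\beta=(q,i_1,\ldots,i_n)$, conjecture
$$\mathrm{prog}\bigl(\beta,k,D_{|\sigma|}(i_1),\ldots,D_{|\sigma|}(i_n)\bigr).$$
On all other segments conjecture 0. By Lemma 2, this machine infers $S_g$. □

A sufficiently fast growing $g$ leaves only the high oracles.

**Theorem 8:** There is a one-point testable set $S$ of recursive functions such that, for every oracle $A$, the following are equivalent.

1) $S$ is inferable with $A$.
2) For some $p>0$, $S$ is weakly inferable with $A$ with probability $p$.
3) $A$ is high.

Moreover, the index set $\{e\mid\varphi_e\in S\}$ is $\Pi^0_2$.

*Proof:* Let $g(x)$ be the largest finite value among $d(0),\ldots,d(x)$, or 0 if there is none, and put $S=S_g$. If $h\ge g$, then $i\in FIN$ exactly when $i$ has no tick after $h(i)$. Hence $A$ is high whenever $A'$ bounds $g$, and Theorem 1 gives the equivalences.

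For this $g$ every number is admissible. So $\varphi_e\in S$ if and only if $\varphi_e(0)$ converges to some $\langle\beta,k\rangle$ and, for every $y$, $\varphi_e(y)$ converges to $f_{\beta,k}(y)$. The marks are uniformly r.e., so this condition is a universal quantification of a $K$-recursive predicate. It is therefore $\Pi^0_2$. □

By [1], every high oracle infers all recursive functions. Thus no set of recursive functions, testable or not, is inferred by fewer oracles than $S$.

The pieces $S_{g,n}$ show that the hierarchies of Smith [14] and Pitt [13] already appear among one-point testable sets. They also give the exact oracle needed to gain one level on these sets.

**Theorem 9:** For every $g$ and every $n\ge1$, a team of $n+1$ machines without an oracle infers $S_{g,n}$. For $1/(n+1)<p\le1$, the set $S_{g,n}$ is weakly inferable with $A$ with probability $p$ if and only if $A$ is high or $A'$ bounds $g$.

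*Proof:* The second assertion follows from Lemma 7 and Theorem 1. For the first, define machines $M_0,\ldots,M_n$. Given a segment of length $m$ beginning with $\langle\beta,k\rangle$, where $\beta=(q,i_1,\ldots,i_n)$, machine $M_r$ finds the last tick $u_j\le m$ of each $i_j$. It selects the $r$ indices $j$ with the smallest $u_j$, breaking ties by $j$. It puts $\delta_j=u_j$ for these indices and $\delta_j=\infty$ for the others, and conjectures $\mathrm{prog}(\beta,k,\delta_1,\ldots,\delta_n)$. On other segments it conjectures 0.

If $r=\#\beta$, then for all large $m$ we have $\delta_j=d(i_j)$ for every $j$. So $M_r$ infers $f_{\beta,k}$ by Lemma 2. □

## V. Relativized Testing Versus Relativized Inference

Other choices of $g$ give testable sets of intermediate difficulty. We use the computation function of Miller and Martin [12], relativized to $K$, and include its short proof.

**Lemma 10:** If $X\le_T K'$, there is a function $g_X$ such that, for every $A$, $A'$ bounds $g_X$ if and only if $X\le_T A'$.

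*Proof:* By the limit lemma, $X=\lim_s X_s$ for a uniformly $K$-recursive sequence of sets. Let $g_X(x)$ be the least $s\ge x$ such that $X_s$ and $X$ agree below $x$. If $X\le_T A'$, then $g_X$ is itself $A'$-recursive.

Conversely, let $h\ge g_X$ be $A'$-recursive. Given $y$, search for an $x>y$ such that $X_s(y)$ is constant for $x\le s\le h(x)$. Every sufficiently large $x$ qualifies. The interval found contains $g_X(x)$, so the constant value is $X(y)$. □

**Theorem 11:** For any $X\subseteq N$, the following are equivalent.

1) $X\le_T K'$.
2) There is a one-point testable set of recursive functions that is inferable with exactly those oracles $A$ for which $X\le_T A'$.

*Proof:* Given 1), apply Theorem 1 to $g_X$. Every high $A$ satisfies $X\le_T A'$. By Lemma 10, condition 3) of Theorem 1 is therefore equivalent to $X\le_T A'$.

For the converse, every set of recursive functions is inferable with $K$ [6, Theorem 10]. Taking $A=K$ in 2) gives $X\le_T K'$. □

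The incomparability theorem of [6] says that either task may be effectively solvable while the other is not. In fact, the oracles needed for the two tasks can be chosen separately.

**Theorem 12:** For all $X,Y\le_T K'$ there is a set $S$ of recursive functions such that, for every oracle $A$,

a) $S$ is inferable with $A$ if and only if $X\le_T A'$, and

b) $S$ is testable with $A$ if and only if $Y\le_T A'$.

*Proof:* Let $z_y$ have the value $2y+1$ at 0 and the value 0 elsewhere. Let $\hat z_y$ agree with $z_y$ except that $\hat z_y(g_Y(y)+1)=1$. Put
$$Z=\{z_y,\hat z_y\mid y\in N\},\qquad S=S_{g_X}\cup Z.$$
The parity of $f(0)$ tells which of the two parts contains $f$. The set $Z$ is inferred without an oracle by conjecturing that all unseen values are 0. So a) follows from the proof of Theorem 11.

Suppose $Y\le_T A'$. By Lemma 10 and the limit lemma, there is a uniformly $A$-recursive sequence $h_s$ converging to a function $h\ge g_Y$. Let $T(i)$ enumerate $(0,\varphi_i(0))$. If $\varphi_i(0)=2y+1$, let it also enumerate $(x,\varphi_i(x))$ for every $x$ such that $x\le h_s(y)+1$ for some $s$. For $\varphi_i\in S$ this is a finite part of $\varphi_i$, because $h_s(y)$ converges. When $\varphi_i\in Z$, it includes the argument at which $z_y$ and $\hat z_y$ differ. Hence $T$ tests $S$.

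Conversely, suppose that $T$ tests $S$ with $A$. From $y$ compute a program $i(y)$ for $z_y$. The finite function $T(i(y))$ is contained in $z_y$ but not in $\hat z_y$, so its domain contains $g_Y(y)+1$. The largest member of that domain is computable from $y$ with $A'$. Thus $A'$ bounds $g_Y$, and $Y\le_T A'$ by Lemma 10. □

## VI. Testing and Almost R.E. Sets

A set of partial recursive functions is r.e. if it has the form $\{\varphi_{h(i)}\mid i\in N\}$ with $h$ recursive. Theorem 4 of [6] states that every testable set of this kind is inferable. Adding at most one value to each function can make inference as hard as it can be for recursive functions.

Functions with a single missing value were used by Case and Smith [5] to separate the levels of the anomaly hierarchy. Here each function receives only one completion, always by the value 0, so one-point testability is preserved.

**Theorem 13:** There is an r.e., one-point testable set $U$ of partial recursive functions, each undefined on at most one argument, with the following property. Let $\hat U$ be obtained by giving each member of $U$ the value 0 where it is undefined. Then $\hat U$ is inferable with $A$ if and only if $A$ is high.

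*Proof:* Use only the blocks $\beta=(2,i)$, so that $q=2$ and $n=1$. Change the construction by allowing only $x=u$ as a witness for exposure. In this proof $f_{\beta,k}$ refers to the changed construction.

Property $(*)$ and Lemmas 2, 3 and 5 hold with the same proofs. In Lemma 4 only the last paragraph of the proof is affected. It now requires convergence to 0 at the particular argument $d(i)+1$, which an exact program for $f_{\beta,k}$ provides. So we still have a $K$-recursive function $c(\beta,b)\le\#\beta$, with equality whenever some $e\le b$ is a program for $f_{\beta,0}$ or $f_{\beta,1}$.

Define partial recursive functions $\psi_{\beta,k}$ as follows. Put $\psi_{\beta,k}(0)=\langle\beta,k\rangle$. If $x$ is not a tick of $i$, put $\psi_{\beta,k}(x+1)=0$. If $x$ is a tick, wait for the next tick and run the construction through that stage. Then return 1 if $x+1$ has been marked in column $k$, and 0 if not.

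Let $U$ be the set of these functions. It is r.e. and one-point testable. We have $\psi_{\beta,k}\subseteq f_{\beta,k}$. The only argument at which $\psi_{\beta,k}$ can be undefined is $d(i)+1$, when $i\in FIN$, and there $f_{\beta,k}$ is 0. Hence $\hat U$ is the set of all the $f_{\beta,k}$. If $A$ is high, the machine from the proof of Theorem 1, with $D=d$, infers $\hat U$.

Conversely, suppose that $M$ infers $\hat U$ with $A$. Regard $M$ as a probabilistic machine that ignores its coins. Each $B(f_{\beta,k})$ is then finite and at least as large as some program for $f_{\beta,k}$. We claim that, for $\beta=(2,i)$,
$$i\notin FIN\iff(\exists b)\,[\,G(\beta,b)\ge1/2\ \text{ and }\ c(\beta,b)=0\,].$$

If $i\notin FIN$, choose $b$ at least as large as both $B(f_{\beta,0})$ and $B(f_{\beta,1})$. Then $F(\beta,b)=1$, so $G(\beta,b)\ge1/2$ by Lemma 5b). Also $c(\beta,b)\le\#\beta=0$.

If the right side holds for $b$, then $F(\beta,b)\ge1/2$, so $B(f_{\beta,k})\le b$ for some $k$. Hence $\#\beta=c(\beta,b)=0$, and $i\notin FIN$.

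The bracketed condition is recursive in $A'$. Thus $FIN$ and its complement are both r.e. in $A'$, and $A$ is high. □

Theorem 13 concerns exact inference only. The set $\hat U$ is weakly inferable without an oracle, since $f(0)$ yields a program that is correct on all but at most one argument.

## VII. Conclusions

Testability gives no upper bound on the difficulty of EX inference beyond the one that holds for all sets of recursive functions. A set tested by one fixed input can require a high oracle. Finitely many anomalies, finite vacillation, finite teams and a fixed positive success probability do not lower that requirement. Every jump condition $X\le_T A'$ with $X\le_T K'$ occurs exactly as well, and such conditions can be prescribed independently for inference and for testing.

We have not treated behaviorally correct inference, in which a machine may use infinitely many different correct programs. Theorem 8 cannot hold as stated for that criterion, because some low oracle suffices to infer all recursive functions in that sense [7]. We leave open whether one testable set is behaviorally correctly inferable with exactly the same oracles as the set of all recursive functions.
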